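# How many local moments does MMD need? Sharp rates for elliptic kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takhanov observed that the Maximum Mean Discrepancy (MMD) defined by a pseudo-differential symbol of rank $r$ compares $r$ local moments of two distributions. He bounded the error $d_K(r)$ of reducing a kernel $K$ to $r$ local moments by the singular values of a symbol of $K$. We determine the worst-case order of $d_K(r)$ on a cube, for kernels whose reproducing kernel Hilbert space is $H^{\nu+n/2}(\mathbb R^n)$ and whose dependence on translations has smoothness $s>0$. It is $r^{-(s+\nu)/\rho}$, where $\rho=\max\{n/2,\,n-2s\}$. Moreover, $r$ local moments reproduce the MMD of all pairs of distributions with *relative* error $O(r^{-s/\rho})$. Both rates are attained, for all $r$ at once, by a dense set of kernels.

For $s\ge n/4$ these kernels have no symbol whose singular value tails decay as fast as $d_K(r)$, and the gap is a power of $r$. Thus truncating a symbol does not give the true number of moments, however the symbol is chosen.

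## 1 Introduction

The MMD is a standard distance between distributions in two-sample testing [9] and generative modeling [11]. In both applications the kernel is often learned, and it is then usually not translation invariant [11, 12]. One would like to know how much more such a distance measures than a translation invariant one.

Takhanov [16] made this question quantitative. He represents a kernel $K$ by a symbol $F$ of a pseudo-differential operator. If $F$ has rank $r$, then
$$
\mathrm{MMD}_K(u,v)=\Big\|\sum_{i=1}^r q_i*\big(g_i\,(u-v)\big)\Big\|_{L_2},\tag{1}
$$
so the distance compares the moments of $r$ features $g_i$, localized by windows $q_i$. A translation invariant kernel with a spectral density needs one local moment. For a general kernel, [16] introduces the error $d_K(r)$ of the best approximation by $r$ local moments, and its Hilbert–Schmidt analogue $d^0_K(r)$. It proves
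$$
d_K(r)\le C_F\sum_{i>r}\sigma_i,\qquad d^0_K(r)\le\Big(\sum_{i>r}\sigma_i^2\Big)^{1/2},\tag{2}
$$
where $\sigma_i$ are the singular values of $F$ and $C_F$ bounds its right singular vectors. The conclusion drawn there is that the decay of $\sigma_i$ governs the number of moments. No lower bounds are given.

Approximating a fixed symbol by separated terms is also the usual approach in numerical analysis [2, 5]. However, a kernel has many symbols, as is well known for Priestley's oscillatory processes [15], and $d_K(r)$ is an infimum over all of them.

We solve the problem for a class $\mathcal E^s_m$ of *elliptic kernels*. Their MMD is equivalent to the Sobolev distance of order $-m$, where $m=\nu+n/2$, and it changes with smoothness $s$ when both distributions are translated. The class contains deep kernels with a Matérn factor and Green's functions of elliptic operators with Hölder coefficients. Put
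$$
\rho=\max\{n/2,\;n-2s\}.
$$
Let $\varepsilon_K(r)$ be the least relative error with which a distance of the form (1) reproduces $\mathrm{MMD}_K$ on all pairs of distributions in the unit cube. Theorems 1 and 2 show that the worst-case orders in $\mathcal E^s_m$ are
$$
d_K(r)\asymp d_K^0(r)\asymp r^{-(s+\nu)/\rho},\qquad \varepsilon_K(r)\asymp r^{-s/\rho}.
$$
This holds for every $n\ge1$ and $\nu,s>0$, without logarithmic factors. So the number of local moments needed for relative accuracy $\varepsilon$ has order
$$
\varepsilon^{-n/(2s)}\quad\text{if } s\ge n/4,\qquad\qquad \varepsilon^{-(n/s-2)}\quad\text{if } s\le n/4 .
$$
No finite number of ordinary moments gives a relative error below one, because distinct distributions can share them.

Approximating a function of smoothness $s$ within $\varepsilon$ takes about $\varepsilon^{-n/s}$ terms. For $s\ge n/4$ the square root of this number suffices here, because the kernel is quadratic in the features. For $s<n/4$ positive definiteness becomes the binding constraint. Theorem 3 shows that for $s\ge n/4$ the optimal rate cannot be reached by truncating a symbol. For our extremal kernels and *every* symbol, the right-hand sides in (2) exceed $d_K(r)$ by a factor of at least $r^{s/n-o(1)}$ along a subsequence.

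The upper bound rests on an identity that writes a banded operator, plus a small multiple of the identity, as a sum of squares with few frequencies (Proposition 3). Its frequency set is a classical difference basis, known in signal processing as a nested array [13]. Sparse sums of squares on groups are studied in [7], and positivity on small principal submatrices in [3]. The lower bounds combine Warren's counting method [19] with Maurey's sampling argument [14].

## 2 Preliminaries

Throughout, $\Omega=[0,1]^n$, $m>n/2$, $\nu=m-n/2$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The norm of $H^{-m}(\mathbb R^n)$, the dual of $H^m(\mathbb R^n)$, is $\|\cdot\|_{-m}$. Translation by $z$ is $\tau_z$. Inner products are antilinear in the first argument. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_1$. Unless stated otherwise, constants $C,c>0$ depend only on $n,m,s$ and the constant $\kappa$ of Definition 1.

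For $s>0$ let $k=\lfloor s\rfloor+1$. The Hölder–Zygmund space $\mathcal C^s$ consists of the continuous functions $\phi$ on $\mathbb R^n$, possibly with values in a Banach space, for which
$$
\|\phi\|_{\mathcal C^s}=\sup_z\|\phi(z)\|+\sup_{z,\,h\ne0}|h|^{-s}\|\Delta_h^k\phi(z)\|<\infty .
$$
Here $\Delta_h^k$ is the finite difference of order $k$. Marchaud's inequality gives $\|\Delta^i_h\phi\|\le C|h|^{is/k}\|\phi\|_{\mathcal C^s}$ for $0\le i\le k$. By the Leibniz rule for differences, $\mathcal C^s$ is therefore stable under bounded bilinear products and under uniformly bounded operator inverses.

Fix a real even $\varphi\in C_c^\infty((-1,1)^n)$ equal to $1$ on $[-\frac12,\frac12]^n$. We use the standard estimate [17]
$$
\sup|\phi-\varphi(D/N)\phi|\le CN^{-s}\|\phi\|_{\mathcal C^s},\qquad N\ge1.\tag{3}
$$

### 2.1 Maximum mean discrepancy

For a bounded continuous Hermitian kernel $K$ and a finite complex measure $\mu$, let
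$$Q_K(\mu)=\iint K(x,x')\,d\bar\mu(x)\,d\mu(x').$$
If $K$ is positive definite and $u,v$ are probability measures, then $\mathrm{MMD}_K(u,v)=Q_K(u-v)^{1/2}$.

### 2.2 Symbols and local moments

A *symbol* is a function $F(t,x)$ such that $x\mapsto F(\cdot,x)$ is continuous from $\Omega$ to $L_2(\mathbb R^n)$. For a measure $\mu$ on $\Omega$ put
$$
\Phi_F\mu(t)=\int e^{\mathrm i t\cdot x}F(t,x)\,d\mu(x).
$$
Up to normalization, this is the operator $F(t,D)$ applied to the characteristic function of $\mu$. The symbol defines the kernel $K^F(x,x')=\langle\Phi_F\delta_x,\Phi_F\delta_{x'}\rangle$. We write $F\in\mathrm{Sym}(K)$ if $K^F=K$ on $\Omega\times\Omega$.

A symbol $G$ has rank at most $r$ if $G(t,x)=\sum_{i=1}^rf_i(t)g_i(x)$ with $f_i\in L_2$. In that case Plancherel's theorem gives (1) for $K^G$. We use the norms
$$
\|F\|_{2,\infty}=\sup_{x\in\Omega}\|F(\cdot,x)\|_{L_2},\qquad \|F\|_{\rm HS}=\|F\|_{L_2(\mathbb R^n\times\Omega)}\le\|F\|_{2,\infty}.
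$$
Up to normalization, these are the norms of the operator $F(D,x)$ in [16], with its output restricted to $\Omega$. Following [16], define
$$
d_K(r)=\inf\{\|F-G\|_{2,\infty}:F\in \mathrm{Sym}(K),\ \operatorname{rank}G\le r\},
$$
and define $d^0_K(r)$ in the same way with $\|\cdot\|_{\rm HS}$. Note that $|\mathrm{MMD}_{K^F}-\mathrm{MMD}_{K^G}|\le2\|F-G\|_{2,\infty}$.

Finally, $\varepsilon_K(r)$ is the infimum of those $\varepsilon$ for which some $G$ of rank at most $r$ satisfies
$$
|\mathrm{MMD}_{K^G}(u,v)-\mathrm{MMD}_K(u,v)|\le\varepsilon\,\mathrm{MMD}_K(u,v)
$$
for all probability measures $u,v$ on $\Omega$.

## 3 Elliptic kernels

**Definition 1.** A bounded continuous real symmetric kernel $K$ on $\mathbb R^n$ belongs to $\mathcal E^s_m$ if there is $\kappa\ge1$ such that, for all finite complex measures $\mu$,
$$
Q_K(\mu)\ge\kappa^{-1}\|\mu\|_{-m}^2,\tag{E}
$$
$$
\|z\mapsto Q_K(\tau_z\mu)\|_{\mathcal C^s}\le\kappa\|\mu\|^2_{-m}.\tag{S}
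$$

The best constant in (S) is a norm on kernels, denoted $[K]_s$. Conditions (E) and (S) give $Q_K\asymp\|\cdot\|_{-m}^2$. Hence $Q_K$ extends to $H^{-m}$, and the reproducing kernel Hilbert space $\mathcal H_K$ is $H^m$ with an equivalent norm. Condition (S) is the translation part of Cordes' description of pseudo-differential operators [4], with finite smoothness.

**Example 1.** Let $k_0$ be the Matérn kernel of smoothness $\nu$, and let $\epsilon>0$. Let $\Theta$ map $\mathbb R^n$ to a real Hilbert space and be bounded together with all its derivatives. Then
$$K(x,x')=k_0(x-x')\big(\epsilon+\langle\Theta(x),\Theta(x')\rangle\big)$$
belongs to $\mathcal E_m^s$ for every $s$. Indeed, the first summand gives (E), and multiplication by $\Theta(\cdot+z)$ on $H^{-m}$ depends smoothly on $z$. This is the form of the deep kernels of [12], with a Matérn outer factor.

**Example 2.** Let $m$ be an integer. Suppose $\sum_{|\alpha|,|\beta|\le m}(-1)^{|\alpha|}\partial^\alpha a_{\alpha\beta}\partial^\beta$ is real, symmetric and coercive on $H^m$, with $a_{\alpha\beta}\in\mathcal C^s$. Translating the coefficients gives a $\mathcal C^s$ family of operators $H^m\to H^{-m}$ with uniformly bounded inverses. So the Green's function belongs to $\mathcal E^s_m$.

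**Remark 1.** In [16] symbols are required to be smooth, with Hörmander estimates locally in $t$. Our results also hold under that requirement. It can only strengthen the lower bounds, and the symbol $G$ in Theorem 1 satisfies it.

As for $F$, take a real orthonormal basis $\phi_j\in C_c^\infty$ of $\mathcal H_K$, and orthonormal $\omega_j\in C^\infty_c$ with locally finite supports. Then $e^{-\mathrm it\cdot x}\sum_j\omega_j(t)\phi_j(x)$ is a symbol of $K$ of the required type. Such symbols are dense in $\mathrm{Sym}(K)$. Indeed, every $F\in \mathrm{Sym}(K)$ corresponds to an isometry $K(\cdot,x)\mapsto\Phi_F\delta_x$. On the compact set $\{K(\cdot,x):x\in\Omega\}$ it is a uniform limit of isometries of the form $\phi_j\mapsto\omega_j$.

### 3.1 The matrix of an elliptic kernel

For a distribution $\mu$ on $\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$, let
$$y_\mu(\xi)=\langle\xi\rangle^{-m}\int e^{\mathrm i\xi\cdot x}d\mu(x),\qquad \xi\in\mathbb Z^n.$$
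This identifies $H^{-m}(\mathbb T^n)$ with $\ell_2=\ell_2(\mathbb Z^n)$. An operator $B$ on $\ell_2$ has *bandwidth* $N$ if $B(\xi,\xi')=0$ whenever $|\xi-\xi'|_\infty>N$.

**Proposition 1.** *For $K\in\mathcal E^s_m$ there is an operator $A$ on $\ell_2$ such that $cI\le A\le CI$ and $Q_K(\mu)=\langle y_\mu,Ay_\mu\rangle$ for all measures $\mu$ on $\Omega$. Moreover, the operators $A_N(\xi,\xi')=\varphi((\xi-\xi')/N)A(\xi,\xi')$ satisfy $\|A-A_N\|\le CN^{-s}$.*

*Proof.* Fix a real $\chi\in C_c^\infty((-\pi,\pi)^n)$ equal to $1$ on $\Omega$. Define $A$ by
$$
\langle y_\mu,Ay_\mu\rangle=\widetilde Q(\mu):=Q_K(\chi\mu)+|y_{(1-\chi)\mu}|^2 .
$$
In the first term $\chi\mu$ is a distribution on $\mathbb R^n$. In the second, $\chi$ is extended periodically. The Sobolev norms on $\mathbb R^n$ and $\mathbb T^n$ are equivalent for distributions supported in $\operatorname{supp}\chi$. Since $\mu=\chi\mu+(1-\chi)\mu$, we get $cI\le A\le CI$. Also $\widetilde Q=Q_K$ for measures on $\Omega$.

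With $\chi_z=\chi(\cdot+z)$ we have
$$\widetilde Q(\tau_z\mu)=Q_K(\tau_z(\chi_z\mu))+|y_{(1-\chi_z)\mu}|^2.$$
Multiplication by $\chi_z$ has bounded $z$-derivatives of all orders in operator norm. By (S), the self-adjoint operator representing $Q_K\circ\tau_z$ is a $\mathcal C^s$ function of $z$. Hence $\|z\mapsto\widetilde Q(\tau_z\mu)\|_{\mathcal C^s}\le C|y_\mu|^2$.

For finitely supported $y=y_\mu$, this function is $\sum_{\xi,\xi'}\overline{y(\xi)}A(\xi,\xi')y(\xi')e^{\mathrm i(\xi'-\xi)\cdot z}$. Applying (3) at $z=0$ gives $|\langle y,(A-A_N)y\rangle|\le CN^{-s}|y|^2$. ∎

## 4 Sums of squares with few frequencies

For a finite $\Lambda\subset\mathbb Z^n$, let $\Sigma(\Lambda)$ be the cone of bounded operators $B$ on $\ell_2$ such that
$$
\langle y,By\rangle=\sum_{j}|\langle b_j,y\rangle|^2\quad\text{for all }y\in\ell_2,
$$
where the sum is countable and each $b_j$ is supported in a translate of $\Lambda$. Clearly $\Sigma(\Lambda)+\Sigma(\Lambda')\subset\Sigma(\Lambda\cup\Lambda')$. In Section 6 an element of $\Sigma(\Lambda)$ will be turned into an MMD with $|\Lambda|$ local moments.

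We start with the case where $\Lambda$ is a cube. The proof inverts the Fejér mean, a known device for strictly positive trigonometric polynomials [6, 1].

**Proposition 2.** *Let $B$ have integer bandwidth $N\ge1$, and let $I\le B\le\beta I$. Then $B\in\Sigma(\{0,\dots,L-1\}^n)$ for every integer $L\ge C(n,\beta)N$.*

*Proof.* Entrywise multiplication by $(1-|\xi_i-\xi_i'|/N)_+$ does not increase the operator norm. Indeed, it has the form $X\mapsto\sum_tH_tXH_t$, where $H_t$ is multiplication by $N^{-1/2}\mathbf 1_{\{t\le\xi_i<t+N\}}$ and $\sum_{t\in\mathbb Z}H_t^2=I$. Hence entrywise multiplication $\mathcal M_i$ by $|\xi_i-\xi'_i|$ has norm at most $2N$ on self-adjoint operators of bandwidth $N$.

For $L>2N$ put $B'=\prod_{i=1}^n(1-\mathcal M_i/L)^{-1}B$. The Neumann series gives
$$\|B'-B\|\le\big((1-2N/L)^{-n}-1\big)\beta.$$
So $B'\ge0$ when $L\ge C(n,\beta)N$. If $\Pi_t$ is the coordinate projection onto $t+\{0,\dots,L-1\}^n$, then comparing entries gives $B=L^{-n}\sum_{t\in\mathbb Z^n}\Pi_tB'\Pi_t$. Each summand is a positive semidefinite matrix supported on a translate of the cube. ∎

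The next proposition is the source of the saving.

**Proposition 3.** *For integers $N,q\ge1$ there is a set $\Lambda$ with $|\Lambda|\le C(n)\big(q^n+(N/q)^n\big)$ such that*
$$
P+\tfrac32q^{n/2}I\in\Sigma(\Lambda)
$$
*for every self-adjoint $P$ of bandwidth $N$ with $\|P\|\le1$.*

*Proof.* Take $\Lambda=\{0,\dots,q-1\}^n\cup q\{-L,\dots,L\}^n$, where $L=\lceil C(n)(1+N/q)\rceil$ with a large enough constant. For a coset $\gamma\in\mathbb Z^n/q\mathbb Z^n$, let $\Pi_\gamma$ be the coordinate projection onto $\gamma$. Put
$$S=\sum_\gamma\Pi_\gamma P^2\Pi_\gamma,\qquad \lambda^2=\tfrac12q^{-n/2}.$$
Since $\sum_\gamma\Pi_\gamma=I$, expanding the squares gives
$$
\sum_\gamma\Big|\lambda y+\frac1{2\lambda}P\Pi_\gamma y\Big|^2=\Big\langle y,\Big(P+\tfrac12q^{n/2}(I+S)\Big)y\Big\rangle .\tag{4}
$$
The left-hand side is $\sum_{\gamma,\xi}|\langle b_{\gamma,\xi},y\rangle|^2$, where $b_{\gamma,\xi}=\lambda e_\xi+(2\lambda)^{-1}\Pi_\gamma Pe_\xi$.

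Choose $t\in\gamma$ with $\xi-t\in\{0,\dots,q-1\}^n$. The vector $\Pi_\gamma Pe_\xi$ is supported on points of $t+q\mathbb Z^n$ within $\ell_\infty$-distance $N+q$ of $t$. So $b_{\gamma,\xi}$ is supported in $t+\Lambda$, and the operator in (4) belongs to $\Sigma(\Lambda)$.

The operator $2I-S$ is a direct sum over cosets, and $I\le 2I-S\le2I$. After identifying a coset with $\mathbb Z^n$, each summand has bandwidth $\lceil2N/q\rceil$. Proposition 2 gives $2I-S\in\Sigma(\Lambda)$. Adding $\frac12q^{n/2}(2I-S)$ to the operator in (4) proves the claim. ∎

We now apply this at every dyadic scale. Ellipticity supplies the required multiples of the identity.

**Proposition 4.** *For every dyadic $N\ge C$ there is a set $\Lambda_N$, depending only on $N,n,m,s,\kappa$, such that $|\Lambda_N|\le CN^\rho$ and $A_N\in\Sigma(\Lambda_N)$.*

*Proof.* Let $N=2^J$ and $\sigma=\min\{s,n/4\}$, so that $\rho=n-2\sigma$. Write
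$$
A_N=A_{2^{j_0}}+\sum_{j_0<j\le J}P_j,\qquad P_j=A_{2^j}-A_{2^{j-1}}.
$$
The operator $P_j$ has bandwidth $2^j$, and $\|P_j\|\le\pi_j:=C2^{-j\sigma}$. For a parameter $\eta\in(0,1)$ set
$$
q_j=\big\lceil\eta\,2^{2\sigma J/n}\,2^{-3(J-j)/4}\big\rceil,\qquad\tau=\tfrac32\sum_{j_0<j\le J}\pi_jq_j^{n/2}.
$$
Then
$$
\tau\le C2^{-j_0\sigma}+C\eta^{n/2}\sum_{i\ge0}2^{-i(3n/8-\sigma)},
$$
and the series converges because $\sigma\le n/4$. We can therefore fix $j_0$ large and $\eta$ small, independently of $J$, so that $cI\le A_{2^{j_0}}-\tau I\le CI$. Now
$$
A_N=(A_{2^{j_0}}-\tau I)+\sum_{j_0<j\le J}\pi_j\Big(\pi_j^{-1}P_j+\tfrac32q_j^{n/2}I\Big).
$$
Apply Proposition 2 to the first term and Proposition 3 to the others. The union of the resulting sets has size at most
$$
C+C\sum_j\big(q_j^n+(2^j/q_j)^n\big)\le C\Big(J+2^{2\sigma J}+2^{\rho J}\sum_{i\ge0}2^{-ni/4}\Big)\le CN^\rho,
$$
because $2\sigma\le n/2\le\rho$. ∎

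## 5 Local moments and random matrices

This section gives two obstructions to approximating a random matrix by local moments.

Let $I_N=\{0,\dots,N-1\}^n$ and $M=N^n$. Let $\mathbb S$ be the space of real symmetric matrices indexed by $I_N$, with inner product $\operatorname{tr}XY$. Let $W$ be $M^{-1/2}$ times a standard Gaussian vector in $\mathbb S$. *With high probability* means with probability at least $1-Ce^{-cM}$. By standard Gaussian concentration, with high probability
$$
\|W\|\le2,\qquad\|W\|^2_{\rm HS}\ge M/3.\tag{5}
$$

A *$p$-family* is the image of a polynomial map $\mathbb R^p\to\mathbb S$ of degree at most $4$. For example, the matrices of rank at most $R$ lie in a $2RM$-family, since they have the form $UV^T+VU^T$ with $U,V\in\mathbb R^{M\times R}$.

Covering numbers of polynomial images are bounded in [20], with a logarithm of the ambient dimension. We avoid that logarithm by using VC dimension.

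**Proposition 5.** *Let $\mathcal Z$ be a $p$-family and $\lambda>0$. With probability at least $1-e^{-\lambda^2/2}$,*
$$
\langle W,Z\rangle\le M^{-1/2}(C\sqrt p+\lambda)\|Z\|_{\rm HS}\quad\text{for all }Z\in\mathcal Z,
$$
*where $C$ is absolute.*

*Proof.* Warren's theorem, in the form of [8, Corollary 2.1], says that $l\ge p$ real polynomials of degree at most $d$ in $p$ variables have at most $(8edl/p)^p$ sign patterns. Hence the half-spaces $\{X:\langle X,Z\rangle>0\}$, $Z\in\mathcal Z$, have VC dimension at most $Cp$.

A class of VC dimension $d$ has covering numbers at most $(2/\epsilon)^{Cd}$ in $L_2$ of any probability measure [18, Theorem 8.3.18]. The Gaussian measure of the symmetric difference of two of our half-spaces is the angle between their normals divided by $\pi$. So the set $\{Z/\|Z\|_{\rm HS}:0\ne Z\in\mathcal Z\}$ has Euclidean covering numbers at most $(C/\epsilon)^{Cp}$.

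By Dudley's inequality [18, Theorem 8.1.3], its Gaussian width is at most $C\sqrt p$. Gaussian concentration completes the proof. ∎

The first obstruction is the number of parameters.

**Proposition 6.** *There is an absolute $c_0>0$ with the following property. If $\mathcal Z$ is a $p$-family and $p\le c_0M^2$, then with high probability $\|W-Z\|_1\ge c_0M$ for all $Z\in\mathcal Z$.*

*Proof.* Assume (5), and suppose $\|W-Z\|_1<c_0M$. Let $H$ be the spectral part of $W-Z$ with eigenvalues of modulus greater than $\sqrt{c_0}$. Then $\operatorname{rank}H\le\sqrt{c_0}M$. The matrix $Z'=Z+H$ lies in a fixed $p'$-family with $p'\le3\sqrt{c_0}M^2$, and $\|W-Z'\|_{\rm HS}^2\le c_0^{3/2}M$.

For small $c_0$ we get $\|W-Z'\|_{\rm HS}\le\frac12\|W\|_{\rm HS}$. Therefore
$$\frac{\langle W,Z'\rangle}{\|Z'\|_{\rm HS}}\ge\frac13\|W\|_{\rm HS}>\frac{\sqrt M}6.$$
If $c_0$ is small enough, Proposition 5 with $\lambda=M/20$ excludes this with high probability. ∎

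The second obstruction is positivity. Let $\mathcal T_R\subset \mathbb S$ consist of the matrices
$$
T=\int_{\mathbb R^n}\operatorname{Re}(w_tw_t^*)\,dt,\qquad w_t(a)=e^{\mathrm it\cdot a}\sum_{i=1}^Rf_i(t)g_i(a),\quad a\in I_N,
$$
with arbitrary $f_i\in L_2$ and $g_i\in\mathbb C^{I_N}$. Real parts are taken entrywise. A direct description of these matrices uses about $R^2M$ parameters. We show that they correlate with $W$ as if there were only $RM$.

**Proposition 7.** *Let $R\ge\log M$ be an integer. With high probability, for all $T\in\mathcal T_R$ and all $H\in\mathbb S$ of rank at most $R$,*
$$
\langle W,T-H\rangle\le C\sqrt R\,\big(\|T-H\|_{\rm HS}+M^{-1/2}\operatorname{tr}T\big).
$$

*Proof.* Let $\mathcal G=2\pi M^{-2}\mathbb Z^n$. For fixed $t_1,\dots,t_M\in\mathcal G$, consider all matrices
$$
Z=\sum_{l=1}^M\operatorname{Re}(\zeta_l\zeta_l^*)-H,\qquad\zeta_l(a)=e^{\mathrm it_l\cdot a}\sum_{i=1}^R\beta_{li}g_i(a),\tag{6}
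$$
with arbitrary complex $\beta_{li},g_i(a)$ and $\operatorname{rank}H\le R$. They lie in a $6RM$-family. Modulo $2\pi$ there are $M^{2nM}\le e^{2nRM}$ choices of $t_1,\dots,t_M$. Apply Proposition 5 with $\lambda^2=(4n+2)RM$ and take a union bound. With high probability, (5) holds and
$$
\langle W,Z\rangle\le C\sqrt R\,\|Z\|_{\rm HS}\quad\text{for all $Z$ of the form (6).}\tag{7}
$$

Fix such a $W$. Let $T\in\mathcal T_R$ and $\tau=\operatorname{tr}T$. The case $\tau=0$ is covered by (7), so let $\tau>0$. In the factor $e^{\mathrm it\cdot a}$ of $w_t$, replace $t$ by a nearest point of $\mathcal G$. This gives vectors $w'_t$ with $|w_t'|=|w_t|$ and $|w'_t-w_t|\le C|w_t|/M$. So $T'=\int\operatorname{Re}(w'_tw_t'^*)\,dt$ satisfies $\|T-T'\|_1\le C\tau/M$.

Draw $t_1,\dots,t_M$ independently with density $|w_t|^2/\tau$, and put
$$
\widehat T=\frac\tau M\sum_{l=1}^M\frac{\operatorname{Re}(w'_{t_l}w_{t_l}'^*)}{|w_{t_l}|^2}.
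$$
Then $\mathbb E\widehat T=T'$ and $\mathbb E\|\widehat T-T'\|_{\rm HS}^2\le\tau^2/M$. Every realization of $\widehat T-H$ has the form (6). Taking expectations in (7) gives
$$\langle W,T'-H\rangle\le C\sqrt R\,\big(\|T'-H\|_{\rm HS}+\tau M^{-1/2}\big).$$
Replacing $T'$ by $T$ costs at most $C\sqrt R\,\tau/M$. ∎

## 6 Intrinsic dimensionality of elliptic kernels

### 6.1 The upper bound

**Theorem 1.** *For every $K\in\mathcal E^s_m$ and $r\ge1$,*
$$
\varepsilon_K(r)\le Cr^{-s/\rho},\qquad d^0_K(r)\le d_K(r)\le Cr^{-(s+\nu)/\rho}.
$$
*One symbol of rank at most $r$ achieves both bounds. On $\Omega$ its features are exponentials $e^{\mathrm ia\cdot x}$, whose frequencies depend only on $r,n,m,s,\kappa$.*

*Proof.* For bounded $r$ take $G=0$. Otherwise choose a dyadic $N\asymp r^{1/\rho}$ such that $\Lambda=\Lambda_N$ has at most $r$ elements and $A_N\ge cI$. By Proposition 4,
$$\langle y,A_Ny\rangle=\sum_{j\ge1}|\langle b_j,y\rangle|^2,\qquad \operatorname{supp}b_j\subset t_j+\Lambda.$$
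By diagonalizing the sum of the terms with a given $t_j$, we may assume that each $t_j$ occurs finitely often.

*Construction of the symbol.* With $\chi$ as in Proposition 1, put
$$
p_j(x)=\chi(x)\sum_{a\in\Lambda}\beta_{ja}e^{\mathrm ia\cdot x},\qquad\beta_{ja}=\overline{b_j(t_j+a)}\,\langle t_j+a\rangle^{-m}.
$$
Then $\langle b_j,y_\mu\rangle=\int e^{\mathrm it_j\cdot x}p_j\,d\mu$ for measures on $\Omega$. Choose $\omega_j\in C_c^\infty$ with unit $L_2$ norms and disjoint supports. Place these supports within distance $1/4$ of $t_j$, and so close to $t_j$ that
$$
\|(e^{\mathrm it\cdot x}-e^{\mathrm it_j\cdot x})p_j(x)\|_{H^m}\le2^{-j}N^{-s-\nu}\quad\text{for }t\in\operatorname{supp}\omega_j .
$$
Define
$$
G(t,x)=\sum_j\omega_j(t)p_j(x)=\sum_{a\in\Lambda}f_a(t)\chi(x)e^{\mathrm ia\cdot x},\qquad f_a=\sum_j\beta_{ja}\omega_j .
$$
The functions $f_a$ are smooth, and $\|f_a\|^2_{L_2}\le\sum_\xi\langle\xi\rangle^{-2m}A_N(\xi,\xi)<\infty$. So $G$ is a symbol of rank at most $r$.

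Let $V:\ell_2\to L_2$ be given by $Vy=\sum_j\langle b_j,y\rangle\omega_j$. Then $V^*V=A_N$, and the choice of supports gives
$$
\|\Phi_G\mu-Vy_\mu\|_{L_2}\le N^{-s-\nu}\|\mu\|_{-m}\tag{8}
$$
for every measure $\mu$ on $\Omega$.

*Relative error.* Proposition 1 gives $\big|\|Vy_\mu\|^2-Q_K(\mu)\big|\le CN^{-s}Q_K(\mu)$. Together with (8) and (E), this yields $\varepsilon_K(r)\le CN^{-s}$.

*Additive error.* Split $\ell_2$ into the coordinates with $|\xi|_\infty\le N/4$ and the rest. For $B\in\{A,A_N\}$ consider the block Cholesky factor
$$
B^\flat=\begin{pmatrix}B_{11}^{1/2}&B_{11}^{-1/2}B_{12}\\0&(B_{22}-B_{21}B_{11}^{-1}B_{12})^{1/2}\end{pmatrix},\qquad(B^\flat)^*B^\flat=B .
$$
Since $\varphi=1$ on $[-\frac12,\frac12]^n$, the operators $A$ and $A_N$ have the same block $B_{11}$. So $A^\flat$ and $A_N^\flat$ have the same first block column. Both Schur complements are at least $cI$, and the square root is Lipschitz in norm on such operators. Hence $\|A^\flat-A_N^\flat\|\le CN^{-s}$. It follows that for $x\in\Omega$,
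$$
|(A^\flat-A_N^\flat)y_{\delta_x}|\le CN^{-s}\Big(\sum_{|\xi|_\infty>N/4}\langle\xi\rangle^{-2m}\Big)^{1/2}\le CN^{-s-\nu}.\tag{9}
$$
The operator $U=V(A_N^\flat)^{-1}$ is an isometry. Therefore $F(t,x)=e^{-\mathrm it\cdot x}(UA^\flat y_{\delta_x})(t)$ belongs to $\mathrm{Sym}(K)$. By (8) and (9), $\|F-G\|_{2,\infty}\le CN^{-s-\nu}$. ∎

### 6.2 The lower bound

We perturb an arbitrary $K_0\in\mathcal E^s_m$ by an independent random matrix at every scale. From now on $\kappa$ is the constant of $K_0$.

**The kernel.** Let $\bar m=\lceil m\rceil$ and $h=1/(2\bar m)$. Choose a real $\psi\in C^\infty_c((-h/2,h/2)^n)$ equal to $1$ on $[0,h/4]^n$. For dyadic $N\ge2$ and $a\in I_N$, put $\psi_{N,a}(x)=N^{-\nu}\psi(Nx-a)$. Let $W_N$ be independent matrices as in Section 5. By (5) and the Borel–Cantelli lemma, $\sup_N\|W_N\|<\infty$ almost surely. Define
$$
\Psi(x,x')=\sum_NN^{-s}\sum_{a,b\in I_N}W_N(a,b)\psi_{N,a}(x)\psi_{N,b}(x'),\qquad K=K_0+\theta\Psi,\tag{10}
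$$
where $\theta\in\{1,\frac12,\frac13,\dots\}$. The bumps of one scale have disjoint supports, so the series converges uniformly.

Disjointness and interpolation between integer Sobolev norms also give
$$\Big\|\sum_ay_a\partial^\alpha\psi_{N,a}\Big\|_{H^m}\le C_\alpha N^{|\alpha|}|y|.$$
By duality, the derivative of order $\alpha$ of the vector function $z\mapsto(\int\psi_{N,a}\,d\tau_z\mu)_a$ has norm at most $C_\alpha N^{|\alpha|}\|\mu\|_{-m}$. So the $k$-th difference with step $\zeta$ of the $N$-th term of $Q_\Psi(\tau_z\mu)$ is at most
$$CN^{-s}\|W_N\|\min\{1,N|\zeta|\}^k\|\mu\|_{-m}^2.$$
Summing over dyadic $N$ and using $k>s$ gives $[\Psi]_s\le C\sup_N\|W_N\|$.

Call $\theta$ *admissible* if $\theta[\Psi]_s\le1/(2\kappa)$. For such $\theta$, the kernel $K$ belongs to $\mathcal E_m^s$ with constant $2\kappa$. Moreover, $[K-K_0]_s\to0$ as $\theta\to0$.

**Test measures.** For a shift $z\in[0,h/4]^n$ and $a\in I_N$, let
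$$
\mu_a=N^\nu\sum_{l=0}^{\bar m}(-1)^l\binom{\bar m}l\delta_{(a+z+lhe_1)/N}.
$$
These measures lie on $\Omega$, have total mass zero, and satisfy $\int\psi_{N,b}\,d\mu_a=\mathbf 1_{a=b}$. With $\hat y(\zeta)=\sum_ay_ae^{\mathrm ia\cdot\zeta}$ we have
$$
\Big\|\sum_ay_a\mu_a\Big\|_{-m}^2\le C\int_{\mathbb R^n}|\hat y(\zeta)|^2\frac{\min\{1,|\zeta|\}^{2\bar m}}{|\zeta|^{2m}}\,d\zeta\le C|y|^2.\tag{11}
$$
The last step holds because the weight is at most $C\langle\zeta\rangle^{-2m}$, whose periodization is bounded.

The Gram matrix $\Gamma(a,b)=\iint K\,d\mu_a\,d\mu_b$ has the form
$$
\Gamma=B+\delta W,\qquad W=W_N,\quad\delta=\theta N^{-s},
$$
where $B$ is independent of $W$. For admissible $\theta$, (11) gives $\|\Gamma\|\le C$.

For a symbol $F$, let $X_F:\mathbb C^{I_N}\to L_2$ send $e_a$ to $\Phi_F\mu_a$. If $F\in \mathrm{Sym}(K)$, then $X_F^*X_F=\Gamma$. Averaging over a uniformly distributed shift gives, for every symbol,
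$$
\mathbb E_z\|X_F\|_{\rm HS}^2\le CN^{2\nu}M\|F\|^2_{\rm HS}.\tag{12}
$$
If $G$ has rank at most $r$, then
$$\Phi_G\mu_a(t)=e^{\mathrm it\cdot a/N}\sum_{i\le(\bar m+1)r}\tilde f_i(t)\tilde g_i(a)$$
for some $\tilde f_i\in L_2$ and $\tilde g_i\in\mathbb C^{I_N}$. Rescaling $t$ shows that $\operatorname{Re}X_G^*X_G\in\mathcal T_{(\bar m+1)r}$. For two symbols of finite rank, it also follows that
$$
(X_G^*X_{G'})(a,b)=\sum_{i,j}\overline{\tilde g_i(a)}\,k_{ij}(b-a)\,\tilde g'_j(b)\tag{13}
$$
for some numbers $k_{ij}(b-a)$, where $b-a$ takes at most $2^nM$ values. The expression (13) is cubic in these numbers and the values of $\tilde g_i,\tilde g_j'$. The same formula applies to $\mathcal T_R$. Taking real and symmetric parts, we see that $\mathcal T_R$ lies in a $p$-family with $p\le CR^2M$.

**Good shifts.** Put $R=\lfloor c_1\theta^2N^\rho\rfloor$, where $c_1$ is a small deterministic constant fixed below. Call a shift $z$ *good* if:

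1. the bounds (5) hold, and $\langle W,B\rangle\ge-\|B\|_{\rm HS}$;
2. the conclusion of Proposition 7 holds for this $R$;
3. $\|\Gamma-Z\|_1\ge c_0\delta M$ for all $Z$ in the deterministic $p$-families, with $p\le c_0M^2$, named in the two proofs below.

Fix $\theta$ and $z$, let $N$ be large, and condition on $B$. Then $\langle W,B\rangle$ is a centered Gaussian with variance $\|B\|_{\rm HS}^2/M$. Item 3 is Proposition 6 applied to at most two families of the form $(\mathcal Z-B)/\delta$. So $z$ is good with high probability.

Now use Fubini's theorem, Markov's inequality and the Borel–Cantelli lemma. Almost surely, for each $\theta$ and all sufficiently large $N$, good shifts occupy at least two thirds of $[0,h/4]^n$. We work on this event.

**Theorem 2.** *Almost surely, for every admissible $\theta$, the kernel (10) satisfies*
$$
\varepsilon_K(r)\ge c_Kr^{-s/\rho},\qquad d_K(r)\ge d^0_K(r)\ge c_Kr^{-(s+\nu)/\rho}\qquad\text{for all }r\ge1,
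$$
*with some $c_K>0$. In particular, the kernels attaining both rates of Theorem 1 are dense in $\mathcal E^s_m$.*

*Proof.* Let $N$ be large, $(\bar m+1)r\le R$, and $\eta=c_2\delta$ with a small constant $c_2$. We claim that
$$
\varepsilon_K(r)\ge\eta,\qquad d^0_K(r)\ge c\,\eta N^{-\nu}.\tag{14}
$$
We first show that if either inequality fails, then for some good shift there is $T\in\mathcal T_R$ with
$$
T=\Gamma+E_1+E_2,\qquad\|E_1\|_{\rm HS}\le C\eta\sqrt M,\qquad E_2\ge0,\quad\operatorname{tr}E_2\le\eta^2M.\tag{15}
$$
In both cases $T=\operatorname{Re}X_G^*X_G$ for an approximating symbol $G$.

Suppose the first inequality fails, and take any good shift. For real $y$, the measure $\sum_ay_a\mu_a$ is a multiple of a difference of two probability measures. Hence $|y^T(T-\Gamma)y|\le3\eta\,y^T\Gamma y$, which gives (15) with $E_2=0$.

Suppose the second inequality fails, with $c$ small enough, and let $F\in\mathrm{Sym}(K)$ and $G$ witness this. By (12) and Markov's inequality, $Y=X_G-X_F$ satisfies $\|Y\|_{\rm HS}\le\eta\sqrt M$ for at least half of the shifts. One of these is good. Since $\|X_F\|\le C$, we can take $E_1=\operatorname{Re}(X_F^*Y+Y^*X_F)$ and $E_2=\operatorname{Re}Y^*Y$.

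It remains to show that (15) is impossible.

*The case $s\ge n/4$.* Here $R\le c_1\sqrt M$. For small $c_1$, the set $\mathcal T_R$ lies in a $p$-family with $p\le c_0M^2$. Item 3 for this family gives $\|T-\Gamma\|_1\ge c_0\delta M$. But (15) gives $\|T-\Gamma\|_1\le Cc_2\delta M$. This is a contradiction for small $c_2$.

*The case $s<n/4$.* Here $R=\lfloor c_1\delta^2M\rfloor$. Take $c_2^2\le c_1/2$, so that $\eta^2M\le R$ for large $N$. Let $H$ be the spectral part of $E_2$ with eigenvalues greater than $1$. Then $\operatorname{rank}H\le R$ and $\|E_2-H\|^2_{\rm HS}\le\eta^2M$. Hence $\|T-H-\Gamma\|_{\rm HS}\le C\eta\sqrt M$.

Since $\|B\|_{\rm HS}\le C\sqrt M$, item 1 gives
$$
\langle W,T-H\rangle\ge\tfrac13\delta M-C\sqrt M-Cc_2\delta M .
$$
On the other hand, $\|T-H\|_{\rm HS}\le C\sqrt M$ and $\operatorname{tr}T\le CM$. So item 2 gives
$$
\langle W,T-H\rangle\le C\sqrt{RM}\le C\sqrt{c_1}\,\delta M .
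$$
Since $\delta\sqrt M\to\infty$, these bounds contradict each other for small $c_1,c_2$ and large $N$.

This proves (14). Given $r$, take the smallest sufficiently large dyadic $N$ with $(\bar m+1)r\le R$. Then $N\le C_Kr^{1/\rho}$, and (14) gives the theorem. ∎

**Remark 2.** Condition (E) cannot be dropped from Theorem 1. The map $z\mapsto\tau_z\mu\in H^{-m-s}$ has $\mathcal C^s$ norm at most $C\|\mu\|_{-m}$. So for any $s'>0$, every kernel in $\mathcal E^{s'}_{m+s}$ satisfies (S) with parameters $m,s$. Apply Theorem 2 to that class and let $s'\to0$. This shows that (S) alone cannot give $d_K(r)=O(r^{-\alpha})$ for any $\alpha>(s+\nu)/n$.

### 6.3 Singular values do not give the optimal rate

The symbol $F$ in the proof of Theorem 1 changes with $r$. For $s\ge n/4$ this is unavoidable. Write $\sigma_i(F)$ for the singular values of the integral operator $L_2(\Omega)\to L_2(\mathbb R^n)$ with kernel $F$.

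**Theorem 3.** *Almost surely, for every admissible $\theta$, the kernel (10) has the following property. For every $F\in\mathrm{Sym}(K)$ and every $\alpha>(s+2\nu)/n$,*
$$
\limsup_{r\to\infty}\;r^{\alpha}\Big(\sum_{i>r}\sigma_i(F)^2\Big)^{1/2}=\infty .
$$

*Proof.* Suppose the upper limit is finite. In this proof constants may depend on $F$ and $\alpha$. Group the singular value decomposition of $F$ into dyadic blocks. This gives $F=\sum_{i\ge0}F_i$, where each $F_i$ is a symbol, $\operatorname{rank}F_i\le2^i$ and $\|F_i\|_{\rm HS}\le C2^{-i\alpha}$. Put $X_i=X_{F_i}$. By (12), for almost every shift, $\Gamma=\operatorname{Re}\sum_{i,j}X_i^*X_j$ with convergence in trace norm.

Let $J$ be the largest integer with $2^J\le M/\log^2M$, and put
$$Z=\operatorname{Re}\sum_{i+j\le J}X_i^*X_j.$$
By (13), $Z$ lies in a $p$-family that does not depend on $F$, $\alpha$ or the shift, where
$$
p\le CM\sum_{i+j\le J}2^{i+j}\le CM^2/\log M .
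$$
For large $N$, item 3 for this family gives $\|\Gamma-Z\|_1\ge c_0\theta N^{-s}M$ at every good shift. But (12) and the Cauchy–Schwarz inequality give
$$
\mathbb E_z\|\Gamma-Z\|_1\le CN^{2\nu}M\sum_{i+j>J}2^{-(i+j)\alpha}\le CMN^{2\nu-n\alpha}(\log M)^{1+2\alpha}=o(N^{-s}M).
$$
This is a contradiction, since at least two thirds of the shifts are good. ∎

For $s\ge n/4$, Theorems 1 and 2 give $d_K(r)\asymp r^{-(2s+2\nu)/n}$ for the same kernel. Any approximation of a fixed symbol by one of rank $r$ has error at least $(\sum_{i>r}\sigma_i(F)^2)^{1/2}$, in either norm. Therefore every bound obtained by approximating a single symbol, including both bounds in (2), loses at least $s/n$ in the exponent.
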